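# Exact almost sure rates for recursive local polynomial regression under strong mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursive local polynomial estimator of a regression function and its derivatives is studied for stationary strongly mixing data and regularly varying bandwidths. Pairs of observations are not assumed to have joint densities. Under the Doukhan–Massart–Rio condition, a law of the iterated logarithm with an explicit constant is proved at Lebesgue almost every point of positive design density. The condition cannot be weakened for polynomial mixing rates. At the remaining points convergence may be slower. Suppose that the mixing coefficients are $O(k^{-a})$ with $a>1/2$, the errors have conditional tails of order $\delta>1$, the design density is continuous and positive, and the bandwidth exponent is below $a/(a+1)$. Then the points at which the effective sample size $nh_n$ drops, in exponent, to $nh_n^{1+\gamma}$ or less form a set of Hausdorff dimension at most $1-a\gamma$. A single process attains this bound for all $\gamma\in(0,1/a]$.

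**Key Words:** Hausdorff dimension, law of the iterated logarithm, local polynomial fitting, recursive estimation, strong mixing.

**AMS subject classification:** 62G08, 62G20, 60F15.

## 1 Introduction

A recursive kernel smoother gives each observation its own bandwidth, so that it can be updated as the data arrive. Since it is followed along one trajectory, its almost sure rate is a natural measure of its accuracy. Extending Vilar and Vilar (1998), Vilar-Fernández and Vilar-Fernández (2000), referred to below as VV, introduced a family of recursive local polynomial estimators of degree $p$. Their Theorem 4.2 bounds the scaled error at a point, almost surely, by

$$
o\left(\frac{(\log n)(\log\log n)^{1+\chi}}{nh_n^{2-2/\delta}}\right)^{1/2}+O(h_n^{p+1}). \tag{1.1}
$$

Here the response has a moment of order $\delta>2$, the covariate has a bounded conditional density given the response, and $\sum_k(\log k)(\log\log k)^{1+\chi}\alpha(k)^{1-2/\delta}<\infty$ for some $\chi>0$.

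For independent data the stochastic error of a kernel estimator has the exact order $(\log\log n/(nh_n))^{1/2}$; see Härdle (1984) and, for recursive estimators, Roussas (1992). The first term of (1.1) exceeds this by a power of $n$. The results known to us that remove this power require more than a mixing rate. Masry (1996) and Hansen (2008) obtain uniform rates with a factor $\log n$ for nonrecursive estimators, assuming bounded joint densities. Amiri and Thiam (2013) obtain a factor $\log n$ for recursive estimators, under an exponential moment and a bound on joint small ball probabilities, and they remark on the difficulty of reaching $\log\log n$. Huang, Chen and Wu (2014) prove laws of the iterated logarithm for recursive kernel estimators under predictive dependence conditions, which do not follow from a mixing rate.

This paper determines what a mixing rate and the law of one observation yield by themselves. Under moment and mixing assumptions weaker than those of VV, an exact law of the iterated logarithm holds at almost every point, with the rate of the independent case. At a prescribed point the logarithms in (1.1) can be deleted, and a faster mixing rate improves the power of $h_n$. Between these two extremes lies a range of rates, and we find the largest possible dimension of the set on which each occurs. This last result also covers infinite variances and nonsummable mixing coefficients. None of the results is uniform in the point of estimation.

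Several ideas are borrowed. The dependence condition is due to Doukhan, Massart and Rio (1994), and Rio (1995) proved the law of the iterated logarithm for ordinary partial sums under it; Merlevède (2008) treats Hilbert-valued sums. That integrated variances of density estimators can be bounded without joint densities is known from Viennet (1997) and Rio (2017, Chapter 1). Our truncation scheme and our summation by parts against a running maximum follow Rio (2017, Chapters 3 and 6). The counterexamples use renewal processes, like those of Davydov (1973) and Doukhan, Massart and Rio (1994). The main new tool is a maximal inequality integrated over the point of estimation (Lemma A.1).

Section 2 defines the estimator. Section 3 gives the law of the iterated logarithm, and Section 4 deals with the exceptional points. Section 5 shows that the results are sharp. All proofs are in the appendix.

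## 2 The recursive estimator

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be strictly stationary in $\mathbb R^2$, with $E|Y_0|<\infty$, and let $X_0$ have a density $f$. Put $m(x)=E(Y_0\mid X_0=x)$ and $\varepsilon_t=Y_t-m(X_t)$. Given $p\ge0$ and $\eta\in[0,1]$, the estimator $\widehat\beta_{(n)}$ of VV minimizes

$$
\sum_{t=1}^n\Big(Y_t-\sum_{j=0}^p\beta_j(X_t-x)^j\Big)^2h_t^{\eta-1}K\Big(\frac{X_t-x}{h_t}\Big),
$$

and $\widehat m_n^{(j)}(x)=j!\,\widehat\beta_{n,j}$. Two assumptions are in force throughout.

**(B1)** $K$ is bounded, Borel and nonnegative, vanishes outside $[-1,1]$, and has a positive integral.

**(B2)** $h_n>0$ is regularly varying with index $-\rho$, where $0<\rho<1/(2p+1+\eta)$.

Write $K_j(u)=u^jK(u)$, $H_n(\eta)=\sum_{t\le n}h_t^\eta$, $H_{(n)}=\operatorname{diag}(1,h_n,\dots,h_n^p)$ and

$$
s_{n,j}=\frac1{H_n(\eta)}\sum_{t=1}^nh_t^{\eta-1}\Big(\frac{h_t}{h_n}\Big)^jK_j\Big(\frac{X_t-x}{h_t}\Big).
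$$

Let $t_{n,j}$ be the same sum with a factor $\varepsilon_t$ in the $t$-th term. With indices $0\le j,l\le p$, put $S_n=(s_{n,j+l})$ and $T_n=(t_{n,j})$. The *stochastic error* is

$$
\Delta_n(x)=S_n^{-1}T_n,
$$

taken to be $0$ when $S_n$ is singular.

Let $\mu_j=\int u^jK$, $\nu_j=\int u^jK^2$, $\theta_r=1/(1-\rho r)$ and

$$
S=\Big(\frac{\theta_{\eta+j+l}\,\mu_{j+l}}{\theta_\eta}\Big),\qquad
\tilde S=\Big(\frac{\theta_{2\eta-1+j+l}\,\nu_{j+l}}{\theta_\eta^2}\Big),\qquad
\vec b=\Big(\frac{\theta_{\eta+p+1+j}\,\mu_{p+1+j}}{\theta_\eta}\Big).
$$

The matrix $S$ is positive definite, because $\theta_\eta\vec c^{\,\top}S\vec c=\int_0^1\!\int s^{-\rho\eta}(\sum_jc_js^{-\rho j}u^j)^2K(u)\,du\,ds$.

We say that $m$ is *smooth at $x$* if $m(z)=\sum_{j\le p+1}\beta_j(z-x)^j+o(|z-x|^{p+1})$ as $z\to x$, and we then put $\beta=(\beta_0,\dots,\beta_p)^\top$. At every point covered by Theorems 3.1, 4.1 and 4.2 we shall prove that $S_n\to f(x)S$ almost surely and that, if $m$ is smooth there,

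$$
H_{(n)}(\widehat\beta_{(n)}-\beta)=\Delta_n(x)+h_n^{p+1}\big(\beta_{p+1}S^{-1}\vec b+o(1)\big)\quad\text{a.s.} \tag{2.1}
$$

The theorems are therefore stated for $\Delta_n(x)$.

## 3 Almost sure convergence at almost every point

Let $\mathcal F_t=\sigma(Z_s:s\le t)$. Put $\alpha(0)=1$ and, for $k\ge1$,

$$
\alpha(k)=\sup\{|P(E\cap E')-P(E)P(E')|:E\in\mathcal F_0,\ E'\in\sigma(Z_s:s\ge k)\}.
$$

Let $\alpha^{-1}(u)=\#\{k\ge0:\alpha(k)>u\}$. The quantile function of a variable $\xi$ is $Q_\xi(u)=\inf\{y\ge0:P(|\xi|>y)\le u\}$. The only further assumption in this section is:

**(B3)** $\int_0^1\alpha^{-1}(u)\,Q^2_{\max(1,|\varepsilon_0|)}(u)\,du<\infty$.

By Hölder's inequality, (B3) holds if $E|Y_0|^\delta<\infty$ and $\sum_k\alpha(k)^{1-2/\delta}<\infty$ for some $\delta>2$. It thus follows from the assumptions behind (1.1). For bounded responses it reduces to $\sum_k\alpha(k)<\infty$, and for independent data to $E\varepsilon_0^2<\infty$.

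**Theorem 3.1.** *Assume* (B1)–(B3). *For Lebesgue almost every $x$ with $f(x)>0$, the series*

$$
\sigma_*^2(x)=E(\varepsilon_0^2\mid X_0=x)+2\sum_{k\ge1}E\big(\varepsilon_0\varepsilon_k1\{X_k=X_0\}\mid X_0=x\big)
$$

*converges absolutely and, almost surely, for all $\vec c\in\mathbb R^{p+1}$,*

$$
\limsup_{n\to\infty}\Big(\frac{nh_n}{2\log\log n}\Big)^{1/2}\vec c^{\,\top}\Delta_n(x)
=\Big(\frac{\sigma_*^2(x)}{f(x)}\,\vec c^{\,\top}S^{-1}\tilde SS^{-1}\vec c\Big)^{1/2}.
$$

The excluded set of points is deterministic, while the null event may depend on $x$. If $P(X_k=X_0)=0$ for all $k\ge1$, then $\sigma_*^2(x)=\operatorname{Var}(Y_0\mid X_0=x)$, and the constant is that of independent data.

**Corollary 3.1.** *Assume* (B1) *and* (B3), *and let $h_n\sim c(\log\log n/n)^{1/(2p+3)}$ with $c>0$. At almost every $x$ where $f(x)>0$ and $m^{(p+1)}(x)$ exists,*

$$
\widehat m_n^{(j)}(x)-m^{(j)}(x)=O\big((\log\log n/n)^{(p+1-j)/(2p+3)}\big)\quad\text{a.s.},\qquad 0\le j\le p.
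$$

## 4 Almost sure convergence at the remaining points

Near a particular point the covariate may arrive in long clusters. The sequence $G_n$ below bounds their effect. Lebesgue measure is denoted by Leb.

**(B4)** $f$ is continuous and positive at $x$. There is a nonincreasing $Q\ge1$ on $(0,1)$ such that, for all $y\ge0$ and all small $r$,
$$P(|X_0-x|\le r,\ |\varepsilon_0|>y)\le Cr\operatorname{Leb}\{Q>y\}.$$

**(B5)** $\alpha^{-1}(h_nu)\le G_nA(u)$ for $u\in(0,1)$ and large $n$. Here $A$ is nonincreasing, $\int_0^1AQ^2<\infty$, and $G_n$ is regularly varying with index less than $1-\rho$.

**Theorem 4.1.** *Under* (B1), (B2), (B4) *and* (B5),

$$
\Delta_n(x)=O\big((G_n\log\log n/(nh_n))^{1/2}\big)\quad\text{a.s.}
$$

In the setting of VV this gives the following.

**Corollary 4.1.** *Assume* (B1) *and* (B2). *Let $f$ be continuous and positive at $x$, let $m$ be smooth at $x$, and let $X_0$ have a bounded conditional density given $Y_0$. Suppose that, for some $\delta>2$, we have $E|Y_0|^\delta<\infty$, $\sum_k(\log k)\alpha(k)^{1-2/\delta}<\infty$ and $\rho(2-2/\delta)<1$. Then*

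$$
H_{(n)}(\widehat\beta_{(n)}-\beta)=o\big((nh_n^{2-2/\delta})^{-1/2}\big)+O(h_n^{p+1})\quad\text{a.s.}
$$

*If also $\alpha(k)=O(k^{-a})$ with $a>\delta/(\delta-2)$, the first term can be replaced by $O\big((\log\log n/(nh_n^{1+1/a}))^{1/2}\big)$.*

| Result | Points | Squared stochastic error | Rate exponent for $\widehat m_n(x)$ |
|---|---|---|---|
| VV, Theorem 4.2 | prescribed | $(\log n)(\log\log n)^{1+\chi}/(nh_n^{2-2/\delta})$ | $\frac{p+1}{2p+4-2/\delta}$ |
| Corollary 4.1 | prescribed | $\log\log n/(nh_n^{1+1/a})$ | $\frac{p+1}{2p+3+1/a}$ |
| Theorem 3.1 | almost all | $\log\log n/(nh_n)$ | $\frac{p+1}{2p+3}$ |

*Table 1: Almost sure bounds when $\alpha(k)=O(k^{-a})$ and $a>\delta/(\delta-2)$. In the last column the bandwidth balances bias and stochastic error.*

We now ask how many points can have an intermediate rate. Much weaker moment and mixing conditions suffice for this.

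**(B6)** $\alpha(k)=O(k^{-a})$ with $a>1/2$, and $\rho<a/(a+1)$. On an open interval $J$, $f$ is continuous and positive, and $P(|\varepsilon_0|>y\mid X_0=z)\le Cy^{-\delta}$ for $z\in J$ and $y>0$, where $\delta>1$.

Define

$$
\kappa=\min\Big\{\frac12,\ \frac{a(\delta-1)}{\delta(a+1)}\Big\},\qquad
\gamma(x)=\inf\big\{\gamma\in\mathbb R:\Delta_n(x)=O\big((nh_n^{1+\gamma})^{-\kappa}\big)\text{ a.s.}\big\}.
$$

Note that $\kappa=1/2$ exactly when $1/a+2/\delta\le1$.

**Theorem 4.2.** *Assume* (B1), (B2) *and* (B6). *Then $\gamma(x)\le1/a$ for every $x\in J$, and*

$$
\dim_H\{x\in J:\gamma(x)\ge\gamma\}\le1-a\gamma,\qquad0<\gamma\le1/a, \tag{4.1}
$$

*where $\dim_H$ is Hausdorff dimension. In particular, $\gamma(x)\le0$ for almost every $x\in J$.*

## 5 Optimality of the results

**Theorem 5.1.** *Assume* (B1) *and* (B2), *with $K$ bounded away from zero near the origin. In each case below there is a stationary process with the stated properties for which $X_0$ is uniform on $J=(0,1)$, $Y_0$ is independent of $X_0$, $m\equiv0$ and $\alpha(k)=O(k^{-a})$.*

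(i) *Let $a>1$, and let $Q_0\ge1$ be an integrable quantile function with $\int_0^1u^{-1/a}Q_0^2(u)\,du=\infty$. Then $Q_{Y_0}=Q_0$ and, for almost every $x\in J$,*
$$\limsup_n(nh_n/\log\log n)^{1/2}\|\Delta_n(x)\|=\infty\quad\text{a.s.}$$

(ii) *Let $a>1$, $\rho<a/(a+1)$ and $x\in J$. Then $|Y_0|=1$ and*
$$\limsup_n(nh_n^{1+1/a}/\log\log n)^{1/2}\|\Delta_n(x)\|>0\quad\text{a.s.}$$

(iii) *Let $a>1/2$, $\delta>1$ and $\rho<a/(a+1)$. Then* (B6) *holds and $\gamma(x)=0$ almost everywhere in $J$. For every $\gamma\in(0,1/a]$, the set in* (4.1) *is nonempty and has dimension exactly $1-a\gamma$. If $\kappa=1/2$, one can take $|Y_0|=1$.*

Part (i) shows that (B3) is sharp for polynomial mixing rates. Part (ii) shows that the second row of Table 1 is exact, including the iterated logarithm. Letting $a\downarrow\delta/(\delta-2)$, it also shows that the power $2-2/\delta$ in Corollary 4.1 cannot be lowered. By part (iii), the null set excluded in Theorem 3.1 can have dimension one, even for bounded responses.

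## Appendix: proofs

Constants $C$ and $c$ are positive and may change from line to line. Conditional expectations of random functions are computed from regular conditional distributions, so they are jointly measurable.

### A.1 Auxiliary results

**Theorem A.1.** (Merlevède, Peligrad and Utev (1997), Lemma 2) *Let $\Phi$ and $\Psi$ be square integrable random elements of a separable Hilbert space, measurable with respect to $\mathcal F_t$ and $\sigma(Z_s:s\ge t+k)$ respectively. For an absolute constant $c_0$,*
$$|E\langle\Phi,\Psi\rangle-\langle E\Phi,E\Psi\rangle|\le c_0\int_0^{\alpha(k)}Q_{\|\Phi\|}Q_{\|\Psi\|}.$$

In a space $L^2(\pi)$ we may multiply $\Phi(x)$ by a deterministic sign, which gives

$$
\int|\operatorname{Cov}(\Phi(x),\Psi(x))|\,\pi(dx)\le c_0\int_0^{\alpha(k)}Q_{\|\Phi\|}Q_{\|\Psi\|}. \tag{A.1}
$$

Unless stated otherwise, $\pi$ is a probability measure on $\mathbb R$. Put $\tilde\alpha(q)=\sum_{l\ge0}2^{l/2}\alpha(2^lq)$.

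**Lemma A.1.** *Let $I_1,\dots,I_\ell$ be finite intervals of integers with $\min I_j-\max I_{j-1}\ge q\ge1$. Put $\mathcal G_j=\mathcal F_{\max I_j}$ and $\mathcal G_0=\mathcal F_{\min I_1-q}$. Let $B_j(x)$ be a Borel function of $x$ and $(Z_t)_{t\in I_j}$, with $|B_j|\le b$ and $\int|B_j|\,d\pi\le b\omega$. Put $R_j=E(B_j\mid\mathcal G_{j-1})-EB_j$. Then*

$$
\int ER_j^2\,d\pi\le Cb^2\omega\,\alpha(q), \tag{A.2}
$$

*and, for $\lambda\ge b$,*

$$
\int P\Big(\max_{k\le\ell}\Big|\sum_{j\le k}R_j(x)\Big|>\lambda\Big)\pi(dx)\le C\ell\omega\,(b/\lambda)^{3/2}\,\tilde\alpha(q). \tag{A.3}
$$

*Proof.* We have $|R_j|\le2b$ and $\int|R_j|\,d\pi\le2b\omega$. Hence $\|B_j\|^2\le b^2\omega$ and $\|R_j\|^2\le4b^2\omega$ in $L^2(\pi)$. Since $ER_j^2=\operatorname{Cov}(R_j,B_j)$, (A.2) follows from (A.1).

For (A.3), rescale so that $\lambda=2$ and $b\le2$. Put $\zeta_k=\sum_{j\le k}R_j$ and $g_k=\min\{1,(\max_{0\le j\le k}\zeta_j-1)_+\}$. Let $\varphi(y)$ equal $y^2/2$ for $|y|\le1$ and $|y|-1/2$ otherwise. Since $g_j>g_{j-1}$ forces $\zeta_j>1$, summation by parts gives

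$$
\sum_jg_{j-1}R_j=g_\ell\zeta_\ell-\sum_j\zeta_j(g_j-g_{j-1})\le g_\ell(\zeta_\ell-1)\le\varphi(\zeta_\ell)-g_\ell/2.
$$

Also $\varphi(\zeta_\ell)\le\sum_j\{\varphi'(\zeta_{j-1})R_j+R_j^2/2\}$. With $\psi_j=\varphi'(\zeta_j)-g_j$, we obtain

$$
1\{\max_k\zeta_k>2\}\le g_\ell\le2\sum_j\psi_{j-1}R_j+\sum_jR_j^2. \tag{A.4}
$$

Set $\psi_j=0$ for $j\le0$. Then $|\psi_j|\le2$, $|\psi_j-\psi_{j-1}|\le2|R_j|$, and

$$
E(\psi_{j-1}R_j)=\operatorname{Cov}(\psi_{j-1},B_j)=\sum_{l\ge0}\operatorname{Cov}(\Phi_l,B_j),\qquad\Phi_l=\psi_{j-2^l}-\psi_{j-2^{l+1}}.
$$

The variable $\Phi_l$ depends only on observations at least $2^lq$ steps before $I_j$. Moreover $|\Phi_l|\le4$ and $\int|\Phi_l|\,d\pi\le2^{l+2}b\omega$, so that $\|\Phi_l\|^2\le2^{l+4}b\omega$. By (A.1),

$$
\int|E(\psi_{j-1}R_j)|\,d\pi\le Cb^{3/2}\omega\,\tilde\alpha(q).
$$

Integrate (A.4), use (A.2), and repeat the argument for $-B_j$. ∎

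Fix $\Lambda>1$ and put $n=n_i=\lfloor\Lambda^i\rfloor$ and $h=h_{n_i}$, so that $\log\log n\sim\log i$. The index $i$ is large and is often omitted. Let $e_t=e(Z_t)$ for a Borel function $e$. A *window array* is a family

$$
\xi_{i,t}(x)=g_{i,t}(X_t-x)\,e_t,\quad1\le t\le n,\qquad|g_{i,t}|\le1_{[-c_1h,\,c_1h]},
$$

with deterministic Borel $g_{i,t}$ and a constant $c_1$. Let $n'$ be the number of $t$ with $g_{i,t}\not\equiv0$, and put

$$
W_i(x)=\max_{k\le n}\Big|\sum_{t\le k}(\xi_{i,t}(x)-E\xi_{i,t}(x))\Big|.
$$

We consider numbers $w=w_i\in(0,1]$ and $G=G_i$, and nonincreasing functions $A$ and $Q\ge1$, such that for all $z\in\mathbb R$, $u\in(0,1)$ and $y\ge0$,

$$
\begin{gathered}
\pi([z-c_1h,z+c_1h])\le\omega:=Ch/w,\qquad\alpha^{-1}(wu)\le GA(u),\\
\int P(|X_0-x|\le c_1h,\ |e_0|>y)\,\pi(dx)\le Ch\operatorname{Leb}\{Q>y\}.
\end{gathered} \tag{A.5}
$$

**Lemma A.2.** *Assume* (A.5). *Let $u\in(0,1)$, $M=Q(u)$, $q=\lceil GA(u)\rceil\le n$ and $\lambda\ge b:=2qM$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last possibly shorter. Let $B_j$ be the centred sum of the $\xi_{i,t}1\{|e_t|\le M\}$ over block $j$. For each $x$ there are two martingales, with increments bounded by $2b$ and variances at most $\sum_j\operatorname{Var}B_j$, with the following property. Outside a set of $\pi\otimes P$-measure at most*

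$$
C\frac{nh}\lambda\int_0^uQ(v)\,dv+C\frac{nh}q\Big(\frac b\lambda\Big)^{3/2}\int_0^u\Big(\frac{A(v)}{A(u)}\Big)^{1/2}dv, \tag{A.6}
$$

*$W_i$ is at most $4\lambda$ plus the sum of their maximal absolute values, and each has predictable variation at most $\sum_j\operatorname{Var}B_j+b\lambda$.*

*Proof.* By (A.5), $\int E|\xi_{i,t}|1\{|e_t|>M\}\,d\pi\le Ch\int_0^uQ$. By Markov's inequality, truncation changes $W_i$ by at most $\lambda$ outside a set whose measure is bounded by the first term of (A.6). An incomplete block contributes at most $b\le\lambda$.

Treat odd and even blocks separately. In each family the martingale has increments $B_j-E(B_j\mid\mathcal G_{j-1})$, in the notation of Lemma A.1. Their conditional variances are at most $E(B_j^2\mid\mathcal G_{j-1})$. Apply (A.3) to the $B_j$ at level $\lambda$, and to the $B_j^2$ at level $b\lambda$. Both exceptional sets have measure at most $C(n/q)(h/w)(b/\lambda)^{3/2}\tilde\alpha(q)$.

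For $k\ge q$ we have $\alpha(k)\le wu$, and hence

$$
\alpha(k)=w\int_0^u1\{\alpha(k)>wv\}\,dv\le w\int_0^u1\{k<GA(v)\}\,dv.
$$

Therefore $\tilde\alpha(q)\le Cw\int_0^u(A(v)/A(u))^{1/2}dv$. ∎

For $k\ge0$, let $d_k^e(x,r)$ be the supremum of $|\operatorname{Cov}(\phi(Z_0),\phi'(Z_k))|$ over Borel functions $\phi,\phi'$ that are bounded in absolute value by $|e|$ and vanish when $|X-x|>r$. Put $D_e(x,r)=\sum_{k\in\mathbb Z}d^e_{|k|}(x,r)$. In Lemma A.2 we then have $\sum_j\operatorname{Var}B_j\le n'D_e(x,c_1h)$.

**Lemma A.3.** *Assume* (A.5) *and $\int_0^1AQ^2<\infty$. Put $N_i=nh/G$, and suppose that $\liminf N_{i+1}/N_i>1$. Then for $\pi$-almost every $x$, almost surely,*

$$
\limsup_i\frac{W_i(x)}{(nhG\log i)^{1/2}}\le6\limsup_i\Big(\frac{n'D_e(x,c_1h)}{nhG}\Big)^{1/2}.
$$

*Proof.* Replace $A$ and $Q$ by their averages over $[u/2,u]$, and add to $Q$ a positive, continuous, decreasing, unbounded function in $L^2(A\,du)$. The hypotheses are preserved, and $R=AQ$ is now continuous and unbounded.

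Fix rationals $v,\chi>0$, and put

$$
V=nhG,\qquad z_i=\tfrac1{24}(vN_i/\log i)^{1/2},\qquad\lambda=\chi(V\log i)^{1/2}.
$$

Choose $u$ with $R(u)=z_i$. Since $GA(u)\ge1$, we have $b\le4Gz_i=\frac16(vV/\log i)^{1/2}$. Thus $q\le n$ for large $i$, $b/\lambda=O(1/\log i)$, and $b\lambda\le\chi\sqrt v\,V$. The bound (A.6) is at most

$$
Cz_i\int_0^uQ+Cz_i^2A(u)^{-3/2}\int_0^uA^{1/2}\le Cz_i^{1/2}\int_0^1QR^{1/2}1\{R\ge z_i\}.
$$

As $z_i$ grows geometrically, the sum over $i$ is at most $C\int QR<\infty$. By the Borel–Cantelli lemma, the conclusions of Lemma A.2 hold for all large $i$, $\pi\otimes P$-almost everywhere.

Suppose that $\limsup n'D_e(x,c_1h)/V<v$. For small $\chi$, both predictable variations are then eventually at most $vV$. By Freedman (1975), a martingale with increments bounded by $b'$ reaches a level $y$ while its predictable variation is at most $s$ with probability at most $\exp\{-y^2/(2b'y+2s)\}$. For $y=3(vV\log i)^{1/2}$, $b'=2b$ and $s=vV$, this is at most $i^{-9/4}$. Hence the left-hand side in the lemma is at most $6\sqrt v+4\chi$. Let $\chi\downarrow0$ and take the infimum over admissible $v$. ∎

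To return from arrays to the estimator, let $k$ be bounded and vanish outside $[-1,1]$. Let $P_n$ be the centred version of $\sum_{t\le n}h_t^\tau k((X_t-x)/h_t)e_t$. The terms of this sum with $n_{i-1}<t\le n_i$, divided by $Ch^\tau$, form a window array. Take $\Lambda=2$. If $h_n^\tau\lambda_n$ is regularly varying with positive index, summing a geometric series gives

$$
\limsup_n\frac{|P_n|}{h_n^\tau\lambda_n}\le C\limsup_i\frac{W_i}{\lambda_{n_i}}. \tag{A.7}
$$

We use $\tau=\tau_j:=\eta-1+j$. By (B2), $h_n^{\tau_j}(nh_n)^{1/2}$ has positive index for $j\le p$, and so does $h_n^{\tau_j}nh_n$ for $j\le2p+1$.

**Lemma A.4.** *Let $x$ be a Lebesgue point of $f$ with $f(x)>0$. Suppose that $W_i(x)=o(nh)$ almost surely for the arrays just described, with $e\equiv1$, $\tau=\tau_j$, $k\in\{K_j,|K_j|\}$ and $j\le2p+1$. Then $S_n\to f(x)S$ almost surely, and* (2.1) *holds if $m$ is smooth at $x$.*

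*Proof.* By Karamata's theorem, $H_n(\eta)\sim\theta_\eta nh_n^\eta$ and $Es_{n,j}\to f(x)\mu_j\theta_{\eta+j}/\theta_\eta$. By (A.7) with $\lambda_n=nh_n$, $s_{n,j}-Es_{n,j}\to0$ almost surely. In the same way, the sums $\bar s_{n,j}$ formed with $|K_j|$ are almost surely bounded.

The normal equations give

$$
S_nH_{(n)}(\widehat\beta_{(n)}-\beta)=T_n+h_n^{p+1}\beta_{p+1}(s_{n,p+1+j})_{j\le p}+(r_{n,j})_{j\le p},
$$

where $r_{n,j}$ collects the Taylor remainders. For each $\chi>0$, separating finitely many initial terms yields

$$
|r_{n,j}|\le\chi h_n^{p+1}\bar s_{n,p+1+j}+O\big(1/(nh_n^{\eta+j})\big).
$$

Since $nh_n^{\eta+2p+1}\to\infty$, it follows that $r_{n,j}=o(h_n^{p+1})$. ∎

The last lemma is a standard form of Kolmogorov's exponential bounds.

**Lemma A.5.** *For each $i$, let $M_i$ be the sum of finitely many martingale differences bounded by a constant $b_i=o((\log i)^{-1/2})$. Suppose that the predictable variations converge almost surely to a constant $v$. Then $\limsup M_i/(2\log i)^{1/2}\le\sqrt v$ almost surely. Equality holds if, for large $i$, the initial $\sigma$-field of row $i+1$ contains the final one of row $i$.*

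*Proof.* Choose deterministic $\chi_i\downarrow0$ such that, almost surely, the variation of row $i$ is eventually within $\chi_i$ of $v$. Stop the row just before its variation exceeds $v+\chi_i$. Then add an independent standard normal variable, scaled so that the total variation is exactly $v+\chi_i$. The result $M_i'$ differs from $M_i$ by $o((\log i)^{1/2})$ almost surely.

Fix a real $t$ and put $t_i=t(2\log i)^{1/2}$. Since $t_ib_i\to0$, the conditional cumulant function of each increment at $t_i$ equals $(1+o(1))t_i^2/2$ times its conditional variance, uniformly. So, given the initial $\sigma$-field, $\exp(t_iM_i')$ has mean $i^{t^2v+o(1)}$, with a deterministic bound on the $o(1)$.

For $v=0$, Markov's inequality and the Borel–Cantelli lemma finish the proof. For $v>0$, the Gärtner–Ellis theorem applies to any sequence of these conditional laws. Hence, for $y>0$, the conditional probability that $M_i'>y(2\log i)^{1/2}$ is $i^{-y^2/v+o(1)}$, uniformly. Apply the Borel–Cantelli lemma and, for equality, Lévy's conditional version of it. ∎

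### A.2 Proof of Theorem 3.1

Let $\pi$ be Lebesgue measure on an arbitrary unit interval. By Fubini's theorem, (A.5) holds whenever $|e|\le\max(1,|\varepsilon|)$, with $w=G=1$, $A=\alpha^{-1}$ and $Q=Q_{\max(1,|\varepsilon_0|)}$. All parameters below, including $\vec c$, range over countable dense sets, so the null sets can be combined.

STEP 1: *A covering estimate.* For $k_0\ge0$ and $y>0$, in outer measure,

$$
\operatorname{Leb}\Big\{x:\sup_{0<r\le1}\frac1r\sum_{k\ge k_0}d_k^e(x,r)>y\Big\}\le\frac Cy\sum_{k\ge k_0}\int_0^{\alpha(k)}Q_{e_0}^2. \tag{A.8}
$$

Indeed, take finitely many disjoint intervals $[x_l-r_l,x_l+r_l]$, and functions $\phi_l$ admissible in the definition of $d^e_k(x_l,r_l)$. The vector $(\phi_l(Z_0))_l$ has Euclidean norm at most $|e_0|$. So (A.1) for counting measure gives $\sum_ld_k^e(x_l,r_l)\le c_0\int_0^{\alpha(k)}Q_{e_0}^2$. Sum over $k\ge k_0$ and apply Vitali's covering lemma.

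Put $\bar D_e(x)=\limsup_{r\to0}D_e(x,r)/r$. By (A.8), (B3) and monotonicity in $k_0$ and $M$, for almost every $x$,

$$
\bar D_e(x)<\infty,\qquad\lim_{k_0\to\infty}\limsup_{r\to0}\frac1r\sum_{k\ge k_0}d^e_k(x,r)=0,\qquad\lim_{M\to\infty}\bar D_{\varepsilon1\{|\varepsilon|>M\}}(x)=0. \tag{A.9}
$$

Lemma A.3 with $e\equiv1$ now shows that Lemma A.4 applies at almost every $x$ with $f(x)>0$.

STEP 2: *Covariances at a fixed lag.* Put $\Gamma_{e,k}(x)=f(x)E(e_0e_k1\{X_k=X_0\}\mid X_0=x)$ for $k\ge0$. For almost every $x$, as $r\to0$ and $r'/r\to1$,

$$
\frac1r\operatorname{Cov}\Big(K_j\Big(\frac{X_0-x}r\Big)e_0,\ K_l\Big(\frac{X_k-x}{r'}\Big)e_k\Big)\to\nu_{j+l}\,\Gamma_{e,k}(x). \tag{A.10}
$$

The product of the means is $O(r^2)$. The event $\{X_k=X_0\}$ produces the stated limit, by Lebesgue's differentiation theorem and the continuity of dilations in $L^1$. For each rational $\chi>0$, the complementary event contributes in the limit at most

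$$
Cf(x)E\big(|e_0e_k|1\{0<|X_k-X_0|\le\chi\}\mid X_0=x\big),
$$

and this tends to zero with $\chi$ for almost every $x$.

The same argument with $1_{[-1,1]}$ in place of $K_j$ and $K_l$ gives $2|\Gamma_{e,k}(x)|\le\liminf_{r\to0}d_k^\varepsilon(x,r)/r$ when $|e|\le|\varepsilon|$. These bounds are summable, by (A.9) and Fatou's lemma. Thus $\Gamma_e=\sum_{k\in\mathbb Z}\Gamma_{e,|k|}$ converges absolutely, and dominated convergence gives

$$
\Gamma_{\varepsilon1\{|\varepsilon|\le M\}}(x)\to\Gamma_\varepsilon(x)=f(x)\sigma_*^2(x)\qquad(M\to\infty). \tag{A.11}
$$

STEP 3: *Preliminary bounds.* Let $P_n^{(j)}$ be the sum $P_n$ with $k=K_j$ and $\tau=\tau_j$. Put

$$
U_n(e)=\sum_{j\le p}c_jh_n^{-\tau_j}P_n^{(j)},\qquad a_n=(2nh_n\log\log n)^{1/2}.
$$

For almost every $x$, the following hold almost surely:

(a) $\limsup|U_n(e)|/a_n\le C\bar D_e(x)^{1/2}$.

(b) For $s\in(0,1)$, the part of $U_n(e)$ with $t\le sn$ satisfies the same bound with an extra factor $s^c$.

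(c) For $1<\Lambda\le2$, the oscillation of $U_n(e)/a_n$ over $n_{i-1}\le n\le n_i$ has upper limit at most $C(\Lambda-1)^{1/2}\bar D_e(x)^{1/2}$.

Indeed, Lemma A.3 and (A.7) bound each $P_n^{(j)}/(h_n^{\tau_j}a_n)$, and the denominators are regularly varying with positive index. This gives (a) and (b). For (c), use in addition Lemma A.3 with $n'\le n_i-n_{i-1}$.

STEP 4: *Bounded $e$.* Fix $s\in(0,1)$, $\Lambda>1$ and an integer $L\ge2$. Put $q=q_i=\lfloor(nh)^{1/2}/\log i\rfloor$. Cut $(sn,n]$ into alternating long blocks of length $(L-1)q$ and short blocks of length $q$, leaving a remainder shorter than $Lq$. By Lemma A.3, the short blocks and the remainder contribute in the limit at most $C(\bar D_e(x)/L)^{1/2}$ to $U_{n_i}(e)/a_{n_i}$, with $C$ independent of $L$.

Let $B_j$ be the part of $U_{n_i}(e)$ in the $j$-th long block. Use (A.10) for lags below $k_0$ and (A.9) for the others. Since $q\to\infty$ and $q=o(n)$,

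$$
\frac1{nh}\sum_j\operatorname{Var}B_j\to\Big(1-\frac1L\Big)\Gamma_e(x)\mathcal V(s),\qquad
\mathcal V(s)=\int_s^1y^{-\rho}\int\Big(\sum_{l\le p}c_ly^{-\rho\tau_l}K_l(u)\Big)^2du\,dy. \tag{A.12}
$$

Lemma A.1 applies with $b=Cq$, $\omega=Ch$ and $\ell\le n/q$. For $\chi>0$, consider the three events

$$
\Big|\sum_jR_j\Big|>\chi(nh\log i)^{1/2},\qquad
\Big|\sum_j\{E(B_j^2\mid\mathcal G_{j-1})-EB_j^2\}\Big|>\chi nh,\qquad
\sum_jR_j^2>\chi nh.
$$

Use (A.3) for $B_j$, (A.3) for $B_j^2$, and (A.2). As $nh\sim q^2(\log i)^2$, the $\pi\otimes P$-measures of these events are at most

$$
Cq\tilde\alpha(q)(\log i)^{-1/4},\qquad Cq\tilde\alpha(q)(\log i)^{-1},\qquad Cq\alpha(q).
$$

These bounds are summable, because $q_i$ grows geometrically and so

$$
\sum_iq_i\tilde\alpha(q_i)=\sum_l2^{-l/2}\sum_i2^lq_i\,\alpha(2^lq_i)\le C\sum_k\alpha(k)<\infty.
$$

Hence, for almost every $x$, the sum $\sum_jR_j$ is negligible and Lemma A.5 applies to $(nh)^{-1/2}\sum_j(B_j-R_j)$, with $v$ the limit in (A.12). The rows follow one another when $\Lambda>1/s$. Let $L\to\infty$. The part of $U_{n_i}(e)/a_{n_i}$ with $t>sn_i$ then has upper limit at most $(\Gamma_e(x)\mathcal V(s))^{1/2}$, with equality when $\Lambda>1/s$.

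For the lower bound, use (b) and let $s\downarrow0$. For the upper bound, use (b) and (c) and let $s\downarrow0$ and $\Lambda\downarrow1$. We obtain

$$
\limsup_nU_n(e)/a_n=(\Gamma_e(x)\mathcal V(0))^{1/2}\quad\text{a.s.} \tag{A.13}
$$

STEP 5: *Conclusion.* Apply (A.13) to $\varepsilon1\{|\varepsilon|\le M\}$ and (a) to $\varepsilon1\{|\varepsilon|>M\}$. By (A.9) and (A.11), (A.13) also holds for $e=\varepsilon$. Since $E(\varepsilon_t\mid X_t)=0$,

$$
\vec c^{\,\top}T_n=\frac{h_n^{\eta-1}U_n(\varepsilon)}{H_n(\eta)}=(1+o(1))\frac{U_n(\varepsilon)}{\theta_\eta nh_n},\qquad\text{and}\qquad\mathcal V(0)=\theta_\eta^2\,\vec c^{\,\top}\tilde S\vec c.
$$

So $(nh_n/(2\log\log n))^{1/2}\vec c^{\,\top}T_n$ has upper limit $(f(x)\sigma_*^2(x)\,\vec c^{\,\top}\tilde S\vec c)^{1/2}$. The normalized vector $T_n$ is bounded, so this extends from a countable dense set to all $\vec c$. Finally, replace $\vec c$ by $S^{-1}\vec c/f(x)$ and use $S_n\to f(x)S$. ∎

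### A.3 Proofs of Theorem 4.1 and Corollary 4.1

Let $\pi$ be the unit mass at $x$, and take $w=h$ and $G=G_n$. By (B4) and (B5), (A.5) holds for $e=\varepsilon$ and for $e\equiv1$. For some $C_1\ge1$, the quantile function of $e_01\{|X_0-x|\le c_1h\}$ is at most $Q(u)$ at the point $C_1hu$, and vanishes beyond $C_1h$. By (A.1),

$$
D_e(x,c_1h)\le Ch\int_0^1\alpha^{-1}(C_1hu)Q^2(u)\,du\le ChG.
$$

Lemma A.3 gives $W_i(x)=O((nhG\log i)^{1/2})=o(nh)$ almost surely, so Lemma A.4 applies. By (B5), $G_n$ is bounded away from zero, so its index is nonnegative. Then (A.7) with $\lambda_n=(nh_nG_n\log\log n)^{1/2}$ gives $T_n=O(\lambda_n/(nh_n))$. This proves the theorem.

For the corollary, $|\varepsilon_0|\le|Y_0|+C$ when $X_0$ is near $x$. Conditioning on $Y_0$ gives (B4) with $Q=Q_{Y_0}+C\in L^\delta$.

Put $a_0=\delta/(\delta-2)$. Since $\alpha$ is monotone, the series condition gives $\alpha(k)^{1/a_0}\le C/(k\log k)$. Hence $\alpha^{-1}(u)\le Cu^{-1/a_0}/\log(e/u)$. Now

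$$
\log(e/(hu))\ge(\log(e/h))^{1/\delta}(\log(e/u))^{1-1/\delta}.
$$

We may therefore take $G_n=h_n^{-1/a_0}(\log n)^{-1/\delta}$ and a nonincreasing $A(u)\asymp u^{-1/a_0}(\log(e/u))^{-1+1/\delta}$. As $a_0(1-1/\delta)>1$, we have $A\in L^{a_0}$, and Hölder's inequality gives (B5). The first claim follows because $(\log n)^{-1/\delta}\log\log n\to0$. For the second, take $G_n=h_n^{-1/a}$ and $A(u)=Cu^{-1/a}$. ∎

### A.4 Proof of Theorem 4.2

Let $0\le s<1$, and let $\pi$ have compact support in $J$ and satisfy $\pi([z-r,z+r])\le Cr^s$. For $e=\varepsilon$ and $e\equiv1$, (A.5) holds with

$$
w=h^{1-s},\qquad G=w^{-1/a},\qquad A(u)=Cu^{-1/a},\qquad Q(u)=Cu^{-1/\delta}.
$$

By (B6), $N=nh/G=nh^{1+(1-s)/a}$ grows geometrically in $i$.

Fix $\kappa'\in(0,\kappa)$, put $z=N^{1-\kappa'}$, and define $u$ by $u^{-1/a-1/\delta}=z$. Apply Lemma A.2 with $\lambda=b\asymp Gz=nhN^{-\kappa'}$. Since $\delta>1$ and $a>1/2$, both terms of (A.6) are $O(Nu^{1+1/a})$.

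We next bound the variances. The squared $L^2(\pi)$-norm of a truncated term is at most a copy of

$$
\Xi=(|e_0|\wedge M)^2\,\pi([X_0-c_1h,X_0+c_1h]).
$$

For every $y\ge0$, (A.5) gives

$$
\int_0^{\alpha(k)}Q_\Xi\le\alpha(k)\omega y^2+E(\Xi-\omega y^2)_+\le Ch\Big\{\frac{\alpha(k)}wy^2+\int_0^1\big((Q\wedge M)^2-y^2\big)_+\Big\}.
$$

Choose $y=(Q\wedge M)(\alpha(k)/w)$ if $\alpha(k)<w$, and $y=0$ otherwise. The right-hand side becomes $Ch\int_0^1(Q\wedge M)^2(v)1\{wv<\alpha(k)\}\,dv$. Summing (A.1) over the lags $k<q$, we find

$$
\int\sum_j\operatorname{Var}B_j\,d\pi\le Cnh\int_0^1\min\{q,GA(v)\}(Q\wedge M)^2(v)\,dv\le CnhG\int_0^1\max(u,v)^{-1/a-2/\delta}\,dv.
$$

After division by $\lambda^2$, this is at most $CN(z^{-2}+u^{1+1/a})\log N$.

Now $u^{1+1/a}=z^{-\delta(a+1)/(a+\delta)}$ and $\min\{2,\delta(a+1)/(a+\delta)\}=1/(1-\kappa)$. Lemma A.2 and Doob's inequality therefore give

$$
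\int P(W_i(x)>6\lambda)\,\pi(dx)\le CN^{1-(1-\kappa')/(1-\kappa)}\log N,
$$

which is summable in $i$. Thus $W_i(x)=O(nhN^{-\kappa'})$ almost surely, for $\pi$-almost every $x$.

Taking $s=0$, a point mass $\pi$ and $e\equiv1$, we see that Lemma A.4 applies at every $x\in J$. For general $\pi$ and $e=\varepsilon$, (A.7) applies because $nhN^{-\kappa'}\ge(nh)^{1/2}$. It gives $\Delta_n(x)=O((nh_n^{1+(1-s)/a})^{-\kappa'})$ almost surely. Let $\kappa'\uparrow\kappa$. Since $\rho>0$,

$$
\gamma(x)\le(1-s)/a\quad\text{for }\pi\text{-almost every }x. \tag{A.14}
$$

Point masses give $\gamma(x)\le1/a$ throughout $J$.

The function $\gamma(\cdot)$ is Borel, by joint measurability of $\Delta_n$. Suppose that the set in (4.1) has dimension greater than some $s>1-a\gamma$. By Frostman's lemma (Mattila (1995), Theorem 8.8), a compact subset of it carries a probability $\pi$ with $\pi([z-r,z+r])\le Cr^s$. This contradicts (A.14), since $(1-s)/a<\gamma$. ∎

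### A.5 Proof of Theorem 5.1

STEP 1: *The construction.* Let $L(z,v)$ be a function on $(0,1)^2$ with positive integer values almost everywhere. Assume that $\operatorname{Leb}\{L>k\}=O(k^{-a})$, and that $L$ takes each large integer value on a set of positive measure. Let $(U_i,V_i)$ be independent with density $\bar L/L$, where $\bar L$ is the normalizing constant, and let $\sigma_i$ be independent random signs.

Time is divided into cycles. Cycle $i$ has length $L_i=L(U_i,V_i)$, with mean $\bar L$, and throughout it

$$
X_t=U_i,\qquad Y_t=\sigma_iQ_0(V_i),
$$

for an integrable function $Q_0\ge1$. We take the stationary version, in which cycle $0$ covers time $0$ and is length biased. Its mark $(U_0,V_0)$ is then uniform on $(0,1)^2$. So $X_0$ is uniform, $Y_0$ is independent of $X_0$, and $m\equiv0$.

Let $u_l$ be the renewal sequence. We have $P(L_1>l)=O(l^{-1-a})$, and the series $\sum_{l\ge0}P(L_1>l)\zeta^l$ has no zero in $|\zeta|\le1$. Its reciprocal has coefficients $u_l-u_{l-1}$. By Wiener's lemma for sequences of order $l^{-1-a}$ (Rogozin (1973); see also Gouëzel (2004)), these coefficients are also $O(l^{-1-a})$. Hence $\bar Lu_l-1=O(l^{-a})$.

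Let $I$ be the first start of a cycle after time $0$, and let $k-I'$ be the last start up to time $k$. For $E\in\mathcal F_0$, $E'\in\sigma(Z_t:t\ge k)$ and $j,j'\le k/3$, regeneration gives

$$
P(E\cap E',\,I=j,\,I'=j')=P(E,\,I=j)\;\bar Lu_{k-j-j'}\;P(E',\,I'=j').
$$

Since $P(I>k/3)+P(I'>k/3)=O(k^{-a})$, summation yields $\alpha(k)=O(k^{-a})$.

In all three cases $S_n\to S$ at the points concerned. In (i) this follows from Theorem 3.1 applied to bounded responses, and in (ii) and (iii) from Theorem 4.2. It thus suffices to bound $|t_{n,0}|$ from below. We use two facts.

First, with the normalizations of (i) and (ii), the upper limit of $|t_{n,0}|$ is tail measurable, and hence constant by mixing. Reversing the signs of cycles selected by their indices and marks preserves the law of the process. The sum over the other cycles is the average of the original sum and the reversed one. So *deleting the selected cycles from the sum cannot increase this upper limit*.

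Second, let $t_k$ be the last time of cycle $k$, so that $t_k\sim\bar Lk$ almost surely. At $n=t_k$ we have $H_n(\eta)t_{n,0}=\sum_{i=0}^k\sigma_iw_i$, where the weights $w_i\ge0$ are independent of the signs. By the assumption on $K$, there is $r\in(0,1)$ such that, almost surely for large $i$,

$$
|U_i-x|\le rh_i\quad\Longrightarrow\quad w_i\asymp h_i^{\eta-1}L_iQ_0(V_i). \tag{A.15}
$$

STEP 2: *Part* (i). Take $L=\lceil v^{-1/a}\rceil$, and delete the cycles with $V_i\le d$, that is, set their responses to zero. The new responses are bounded, so Theorem 3.1 applies. Ties occur exactly within cycles, and hence $\sigma_*^2(x)=\int_d^1\lceil v^{-1/a}\rceil Q_0^2(v)\,dv$. This tends to infinity as $d\downarrow0$.

STEP 3: *Part* (ii). Take $L=\lceil|z-x|^{-1/a}\rceil$ and $Q_0\equiv1$. Keep only the cycles with $rh_i/2\le|U_i-x|\le rh_i$. These events are independent and have probabilities of order $h_i^{1+1/a}$. By Chernoff's bound, the number of kept cycles in $(k/2,k]$ is almost surely of order $kh_k^{1+1/a}$, which grows like a power of $k$.

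By (A.15), the kept cycles satisfy

$$
w_i^2\asymp h_i^{2\eta-2-2/a},\qquad\sum_{i\le k}w_i^2\asymp kh_k^{2\eta-1-1/a}.
$$

Kolmogorov's law of the iterated logarithm thus applies to the signs, conditionally on everything else. Dividing by $H_{t_k}(\eta)\asymp kh_k^\eta$ proves (ii).

STEP 4: *Part* (iii). The function $\psi(y)=1/(y\log^2(e^2/y))$ is decreasing and integrable on $(0,1]$. Put

$$
F(z)=1+\sum_{q\ge2}\sum_{j=0}^q\frac{\psi(|z-j/q|)}{(q\log q)^2},\qquad L(z,v)=\big\lceil(F(z)/v)^{1/a}\big\rceil.
$$

Then $\int_0^1F<\infty$ and $\operatorname{Leb}\{L>k\}\le k^{-a}\int_0^1F$. Take $Q_0(v)=v^{-1/\delta}$, or $Q_0\equiv1$ if $\kappa=1/2$. Condition (B6) holds.

For irrational $x$, let $\vartheta(x)\in[2,\infty]$ be the supremum of the $\vartheta$ such that $|x-j/q|\le q^{-\vartheta}$ for infinitely many fractions $j/q$. We claim that

$$
\gamma(x)\ge\big(1-2/\vartheta(x)\big)/a. \tag{A.16}
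$$

Let $\gamma'$ be zero, or positive and smaller than the right-hand side. Then, for infinitely many $k$,

$$
F\ge h_k^{-a\gamma'}\quad\text{on }[x-h_k,x+h_k]. \tag{A.17}
$$

This is trivial if $\gamma'=0$. Otherwise choose $\vartheta<\vartheta(x)$ with $a\gamma'<1-2/\vartheta$. For each approximating fraction, let $k$ be the first index with $h_k\le q^{-\vartheta}$. Then $h_k\sim q^{-\vartheta}$, and $F\ge cq^{\vartheta-2}/(\log q)^4$ on the interval, which gives (A.17).

Fix such a large $k$ and write $h=h_k$. By Markov's inequality, $F\le C/h$ on at least half of $[x-rh/3,x+rh/3]$. Splitting into dyadic levels, we find $F_0\in[h^{-a\gamma'},C/h]$ and a subset $E$ of this interval, of measure at least $ch/\log k$, on which $F_0\le F\le2F_0$. Put $N=khF_0^{-1/a}/\log k$. Then

$$
ckh^{1+1/a}/\log k\le N\le kh^{1+\gamma'},
$$

so $N\to\infty$. Let $v=1$ if $\kappa=1/2$, and $v=N^{-a/(a+1)}$ otherwise.

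The number of $i\in(k,2k]$ with $U_i\in E$ and $v/2<V_i\le v$ is binomial, with mean at least $cNv^{1+1/a}\ge c$. By the Paley–Zygmund inequality, it exceeds half its mean with probability bounded away from zero. On that event, apart from a set of vanishing probability, (A.15) gives

$$
\Big(\sum_{i\le2k}w_i^2\Big)^{1/2}\ge ch^{\eta-1}F_0^{1/a}v^{-1/a-1/\delta}\big(Nv^{1+1/a}\big)^{1/2}=ch^{\eta-1}F_0^{1/a}N^{1-\kappa}.
$$

A second use of the Paley–Zygmund inequality, now for the signs, shows that $|\sum\sigma_iw_i|\ge\frac12(\sum w_i^2)^{1/2}$ with conditional probability at least $3/16$. Divide by $H_n(\eta)\asymp kh^\eta$, where $n=t_{2k}$. With probability bounded away from zero,

$$
|t_{n,0}|\ge cN^{-\kappa}/\log k\ge c\,(nh_n^{1+\gamma'})^{-\kappa}/\log n.
$$

This therefore happens for infinitely many $n$ with positive probability. Hence $\gamma(x)\ge\gamma'$, and (A.16) follows.

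By (A.16) and Theorem 4.2, $\gamma(x)=0$ almost everywhere. By the Jarník–Besicovitch theorem (Falconer (2003), Theorem 10.3), the set $\{x\in J:\vartheta(x)\ge\vartheta\}$ has dimension $2/\vartheta$ for $\vartheta>2$. Taking $\vartheta=2/(1-a\gamma)$ gives equality in (4.1) for $\gamma<1/a$. For $\gamma=1/a$, the set in (4.1) contains the Liouville numbers in $J$, and it has dimension zero by Theorem 4.2. ∎
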